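\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\boldeta}{\boldsymbol{\eta}}
\newcommand{\boldlambda}{\boldsymbol{\lambda}}
\newcommand{\boldmu}{\boldsymbol{\mu}}
\newcommand{\boldnu}{\boldsymbol{\nu}}
\newcommand{\lambdabar}{\overline{\lambda}}
\newcommand{\mubar}{\overline{\mu}}
\newcommand{\Reals}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}

\begin{document}

\title{A Short Proof that Pigouvian Tolls Support the Welfare Optimum
with Parallel Servers and Heterogeneous Customers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers who choose among congested servers ignore the delay they cause
to others, and Pigouvian tolls charge them for it. Bodas, Ganesh and
Manjunath showed that these tolls turn any welfare-optimal allocation of
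finite cost into a Wardrop equilibrium. Their model has finitely many
parallel servers, congestion costs that are continuous, strictly
increasing and continuously differentiable at positive loads below
capacity, and an arbitrary distribution of delay-sensitivities on a
compact interval of positive numbers. We prove this theorem, under the
same hypotheses, by differentiating one function of one real variable.
The idea is to move a common fraction of all the customers at one server
who would prefer another. No error estimates or multipliers are needed,
and discrete, continuous and mixed distributions are handled alike. A
standard monotonicity argument then shows that every equilibrium under
these tolls is welfare-optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider a stream of customers, each of whom must be sent to one of
finitely many parallel servers, such as the lanes of a highway or the
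machines in a cluster. A server gets slower as its load grows. Customers
do not all mind this equally: each multiplies the congestion cost at its
server by a personal factor, its {\bf delay-sensitivity} or class. A
customer who picks a server selfishly disregards the harm done to the
others there. The classical remedy is a {\bf Pigouvian toll}, which
charges for this harm at the margin.

The main theorem of Bodas, Ganesh and Manjunath~\cite[Theorem~1]{BGM} says
that one such toll per server, the same for all classes, makes a given
welfare-optimal allocation a Wardrop equilibrium. It assumes that the
optimal cost is finite, that congestion costs are continuous and
increasing, with a continuous positive derivative at positive loads below
capacity, and that delay-sensitivities are bounded away from zero and
infinity. Their distribution is otherwise arbitrary, and the social cost
need not be convex. Our goal is a simpler proof under the same hypotheses.

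The obstacle is that equilibrium is a condition on each class, while a
single class may carry no mass that could be moved. One can get around
this by shrinking a neighbourhood of the class and estimating the errors.
One can also derive a first-order condition against all allocations, and
then extract a pointwise statement from it. Neither is necessary. Given
two servers, take \emph{all} the customers at the first who, tolls
included, strictly prefer the second, and move a fraction $t$ of them. The
social cost is an explicit function of $t$, and its derivative at zero is
minus the total amount that these customers stand to gain. At an optimum,
they must therefore have mass zero.

After discussing earlier proofs, we state the model and results in
Section~\ref{sec:model}. Section~\ref{sec:proofs} contains the proofs,
which rely on no result from the literature, and
Section~\ref{sec:summary} discusses their scope.

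\subsection{Related Work}

Charging for congestion externalities goes back to Pigou~\cite{Pigou}. The
equilibrium notion is due to Wardrop~\cite{Wardrop}, and its connection
with first-order optimality conditions to Beckmann \emph{et
al.}~\cite{Beckmann}. Dafermos~\cite{Dafermos} studied tolls for several
user classes. For road networks with finitely many values of time, Yang
and Huang~\cite{Yang} obtained class-independent tolls of the form used
here from Karush--Kuhn--Tucker conditions. Dial~\cite{Dial} treated a
random value of time through a variational inequality. In comparison, we
allow any distribution, as in~\cite{BGM}, and use neither multipliers nor
a variational inequality.

The closest work is~\cite{BGM} itself; our comments and numbering refer to
its arXiv version. The proof there supposes that a class $\beta$ violates
the equilibrium condition, and moves the entire mass $\epsilon$ that its
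server has in $(\beta-\delta,\beta+\delta)$. It expands the change in cost
with remainders $O(\delta\epsilon)+o(\epsilon)$, and uses that
$\epsilon\to0$ as $\delta\to0$. This last step fails if the server has an
atom at $\beta$, as it does whenever there are finitely many classes. The
step can be repaired by moving only a fraction of the mass, as those
authors do in proving their Lemma~2, which leaves two small parameters to
control. We borrow the device of moving a fraction. What we change is the
set being moved, and this removes the neighbourhood and both remainders.

The underlying principle is also familiar from potential games, where a
local optimum of the potential is an equilibrium; see
Sandholm~\cite{Sandholm}, and Zusai~\cite{Zusai} for general type
distributions. Our perturbation is a simplified relative of the dynamics
of Smith~\cite{Smith84}, in which flow passes from each route to the
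cheaper ones. Recently, Su \emph{et al.}~\cite{Su} used optimal transport
to study a continuum of heterogeneous agents. Their pricing result assumes
additively separable utilities and convex total latency, so it does not
cover the present model.

Thus, neither the theorem nor the use of a first variation is new. Our
contribution is the choice of a variation that reduces the general case to
the one-line calculation familiar from a single class. We know of no
shorter proof at this generality, though our comparison with works other
than~\cite{BGM} is one of method rather than line by line.

\section{Model and Results}
\label{sec:model}

We use the model and notation of~\cite{BGM}. There are $N$ servers, also
called queues. Arrivals are described by a finite non-negative Borel
measure $\boldeta$ concentrated on
$[\beta_{\min},\beta_{\max}]\subset(0,\infty)$, where $\boldeta(B)$ is the
arrival rate of customers with class in $B$. For any such measure
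$\boldmu$, we write
\[
\mu=\int d\boldmu(\beta), \qquad \mubar=\int\beta\,d\boldmu(\beta)
\]
for its mass and first moment. Its support, $\supp(\boldmu)$, is the
complement of the largest open set of measure zero.

An \emph{allocation} is a tuple
$\boldlambda=(\boldlambda_1,\ldots,\boldlambda_N)$ of non-negative
measures with sum $\boldeta$. The load at queue $j$ is the mass
$\lambda_j$, and each customer there incurs the congestion cost
$D_j(\lambda_j)$. The function $D_j$ is finite and continuous on an
interval $[0,a_j)$, where $0<a_j\le\infty$, and has a continuous, strictly
positive derivative on $(0,a_j)$. If $a_j<\infty$, then $D_j$ tends to
$+\infty$ at $a_j$ and equals $+\infty$ from there on.

The social cost of an allocation is
\begin{equation} \label{eq:cost}
\mathcal{U}(\boldlambda)=\sum_{j=1}^N \lambdabar_j D_j(\lambda_j).
\end{equation}
It is finite exactly when $\lambda_j<a_j$ for all $j$. We call an
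allocation \emph{welfare-optimal} if its cost is finite and minimal among
all allocations.

Next, suppose that queue $j$ charges an admission price $c_j$. An
allocation is a \emph{Wardrop equilibrium} for these prices if
\begin{equation} \label{eq:wardrop}
\begin{aligned}
&c_j+\beta D_j(\lambda_j)\le c_k+\beta D_k(\lambda_k)\\
&\qquad\text{for all $j,k$ and all }\beta\in\supp(\boldlambda_j).
\end{aligned}
\end{equation}
We can now state the main theorem of~\cite{BGM}.

\begin{theorem} \label{thm:main}
In the model above, let $\boldlambda^*$ be a welfare-optimal allocation,
and set
\begin{equation} \label{eq:toll}
c_j=\lambdabar^*_j D_j'(\lambda^*_j), \qquad j=1,\ldots,N,
\end{equation}
read as $c_j=0$ if $\lambda^*_j=0$. Then $\boldlambda^*$ is a Wardrop
equilibrium for these prices.
\end{theorem}

The toll at an idle queue is zero because $\lambdabar^*_j=0$ there. We
say so explicitly since the assumptions allow costs such as
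$D_j(x)=\sqrt{x}$, which have no finite derivative at zero.

The theorem says that the optimum is one of the equilibria. To conclude
that selfish behaviour yields optimal welfare, one also needs to know that
no other equilibrium is worse. This follows by a standard monotonicity
argument for uniqueness of equilibrium loads (cf.~\cite{Smith79}), which
we include as a supplement.

\begin{corollary} \label{cor:all}
Under the hypotheses of Theorem~\ref{thm:main}, every Wardrop equilibrium
for the prices~\eqref{eq:toll} has the same loads as $\boldlambda^*$ and
is welfare-optimal.
\end{corollary}

\section{Proofs}
\label{sec:proofs}

Throughout, $p_i(\beta)=c_i+\beta D_i(\lambda^*_i)$ denotes the cost of
queue $i$ to a customer of class $\beta$ at the allocation
$\boldlambda^*$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix $j\ne k$ with $\lambda^*_j>0$; an idle queue has empty support and
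imposes no condition in~\eqref{eq:wardrop}. Let $\boldmu$ be the
restriction of $\boldlambda^*_j$ to the open set
\[
A=\{\beta\in\Reals: p_k(\beta)<p_j(\beta)\}.
\]
For $t\in[0,1]$, moving $t\boldmu$ from queue $j$ to queue $k$ gives
another allocation, in which these two queues contribute
\begin{align*}
f(t)={}&(\lambdabar^*_k+t\mubar)\,D_k(\lambda^*_k+t\mu)\\
&+(\lambdabar^*_j-t\mubar)\,D_j(\lambda^*_j-t\mu)
\end{align*}
to the social cost. The other queues are unaffected, so $f$ is smallest at
$t=0$. It is finite for small $t$, and by the product rule
and~\eqref{eq:toll} its right derivative satisfies
\begin{align*}
0\le f'(0)&=\mubar D_k(\lambda^*_k)+\mu c_k
            -\mubar D_j(\lambda^*_j)-\mu c_j\\
&=\int_A (p_k-p_j)\,d\boldlambda^*_j .
\end{align*}
(If queue $k$ is idle, its term in $f$ is $t\mubar D_k(t\mu)$, whose right
derivative at zero is $\mubar D_k(0)$ by continuity alone.) The integrand
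is strictly negative on $A$, so $\boldlambda^*_j(A)=0$. As $A$ is open, it
does not meet $\supp(\boldlambda^*_j)$, which is~\eqref{eq:wardrop}.
\end{IEEEproof}

\medskip

\begin{IEEEproof}[Proof of Corollary~\ref{cor:all}]
Let $\boldnu$ be a Wardrop equilibrium for the prices~\eqref{eq:toll}. Its
total load equals that of $\boldlambda^*$, so $\nu_k\le\lambda^*_k$ for
some $k$, and $D_k(\nu_k)$ is finite. By~\eqref{eq:wardrop}, every
$D_j(\nu_j)$ is then finite. Put
\[
q_j(\beta)=c_j+\beta D_j(\nu_j),\qquad
\Delta_j=D_j(\nu_j)-D_j(\lambda^*_j),
\]
and let $p=\min_j p_j$ and $q=\min_j q_j$.

On $\supp(\boldnu_j)$ we have $q=q_j$, and so
$q-p\ge q_j-p_j=\beta\Delta_j$. On $\supp(\boldlambda^*_j)$,
Theorem~\ref{thm:main} gives $p=p_j$, and so $q-p\le\beta\Delta_j$. Divide
these inequalities by $\beta$, integrate them against $\boldnu_j$ and
$\boldlambda^*_j$ respectively, and sum over $j$ to get
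\[
\sum_j\nu_j\Delta_j
\le\int\frac{q(\beta)-p(\beta)}{\beta}\,d\boldeta(\beta)
\le\sum_j\lambda^*_j\Delta_j .
\]
Hence $\sum_j(\nu_j-\lambda^*_j)\Delta_j\le0$. Each $D_j$ is strictly
increasing on $[0,a_j)$, so this forces $\nu_j=\lambda^*_j$ for all $j$.
In particular $q=p$, and adding up the costs of all customers gives
\[
\mathcal{U}(\boldnu)+\sum_j c_j\nu_j=\int p\,d\boldeta
=\mathcal{U}(\boldlambda^*)+\sum_j c_j\lambda^*_j .
\]
The toll terms on the two sides are equal, so
$\mathcal{U}(\boldnu)=\mathcal{U}(\boldlambda^*)$.
\end{IEEEproof}

\section{Summary and Discussion}
\label{sec:summary}

We proved the Pigouvian toll theorem of~\cite{BGM} from a single
derivative, taken in the direction in which customers themselves would
like to move. Since the perturbation is made small by scaling a fixed
measure, the proof never needs to know whether that measure has atoms or a
density.

The proof of Theorem~\ref{thm:main} uses less than the model provides. It
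needs each $D_j$ to be finite near its optimal load, differentiable there
if the queue is busy, and right-continuous there if it is idle.
Monotonicity of the costs and the bound $\beta_{\min}>0$ enter only in
Corollary~\ref{cor:all}. On the other hand, it matters that a queue's
congestion cost depends on its load alone. That is why the toll
contributes $\mu c_j$ to the derivative, whatever the classes of the
customers moved.

Finally, both results take a welfare-optimal allocation as given. Its
existence for feasible problems is a separate statement,
\cite[Lemma~1]{BGM}, which we did not use. We have not addressed the
questions raised in~\cite{BGM} of computing such an allocation efficiently
and of setting tolls when $\boldeta$ is unknown.

\end{document}
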